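# How many times do we need an assumption if lemmas are allowed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the repetitions of assumptions in tree-like Natural Deduction proofs that need not be normal. Every tautology of purely implicational minimal logic with $v$ propositional letters has a proof with at most $v+2$ repetitions altogether, and for each $v\ge2$ some tautology needs that many. Any proof can be brought to this form in polynomial time without changing its $\beta\eta$-normal form. In classical logic with negation the bound is absolute: every first-order theorem has a proof in Gentzen's LK, with cut, that contains at most three contractions, and two do not always suffice. In LJ, with all the propositional connectives, there is no bound even for two letters. We also discuss proof-procedures. Deciding whether an implicational tautology has a proof with at most one repetition is in NP, but for every fixed larger bound it is TOWER-hard.

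## 1 Introduction

Proofs of propositional tautologies can be very large. Purely implicational minimal logic ($\mathbf M_\to$) is PSPACE-complete [17], and some of its tautologies have only exponentially large proofs in Natural Deduction, normal or not [7, 8]. Much of this difficulty is attributed to the repeated use of assumptions, that is, to contraction. Without it, $\mathbf M_\to$ becomes BCK-logic, which is in NP, and first-order logic becomes decidable [9].

Haeusler [6] asked how many times an assumption is needed. He gave tautologies $\varphi_n$, of length about $2^n$, whose normal proofs use one assumption $2^n$ times. He observed that he knew no such family for classical logic, and he discussed what a fixed bound would mean for proof search. In first-order logic there cannot even be a computable bound on the contractions in cut-free proofs, since it would make validity decidable.

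These facts concern proofs without lemmas. This article answers the question for arbitrary proofs. Let $r(\varphi)$ be the least number of repetitions, summed over all assumptions, in a proof of $\varphi$. We show the following.

- For $v\ge2$, the maximum of $r$ over the $\mathbf M_\to$ tautologies in $v$ letters is exactly $v+2$, however long the tautologies are. For Haeusler's formulas, $r(\varphi_n)=2$ whenever $n\ge2$.
- In LK with cut and negation, three contractions suffice for every first-order theorem, and three is optimal. In propositional LJ no number suffices.
- Both upper bounds are obtained by polynomial-time transformations of tree-like proofs.
- The number $r(\varphi)$ can be computed to within an additive error of $2$. For every fixed $k\ge2$, distinguishing $r(\varphi)\le2$ from $r(\varphi)>k$ is TOWER-hard.

The closest earlier result that we know is due to Lincoln, Scedrov and Shankar [12]. They simulate contraction in second-order linear logic by three copies of $\forall X(X\multimap X\otimes X)$. Their argument instantiates this formula with formulas built from itself, so it depends on impredicative quantification. Here no propositional quantifier is available, and each contraction acts on one fixed formula. We use instead a finite substitute for the self-referential sentence of Curry's paradox [3]. The complexity results rest on a theorem of Tanaka [18], which builds on work of Lazić and Schmitz [11].

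Section 2 fixes the system and its semantics. Section 3 shows that two repetitions produce any number of copies of the open assumptions. Section 4 proves the exact bound for $\mathbf M_\to$. Section 5 treats LK and LJ, and section 6 treats proof-procedures.

## 2 The purely implicational minimal logic

Formulas are built from propositional letters with $\to$, associated to the right. Every formula has the form $\alpha_1\to\dots\to\alpha_m\to h$ for a letter $h$, its *head*. If $\Gamma$ is the list $\gamma_1,\dots,\gamma_m$, then $\Gamma\to\beta$ stands for $\gamma_1\to\dots\to\gamma_m\to\beta$. We write $\alpha^k$ for the list of $k$ copies of $\alpha$.

Derivations are trees built with Prawitz's rules $\to$-Intro and $\to$-Elim [15]. A *proof* is a derivation without open assumptions. The size of a derivation counts all its symbols, formulas included. We write derivations as simply typed $\lambda$-terms. Thus an *assumption* is a term variable, and different assumptions may carry the same formula. A *long normal* derivation is one that is $\beta$-normal and fully $\eta$-expanded.

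An assumption that occurs $j\ge1$ times accounts for $j-1$ *repetitions*. A derivation without repetitions is *affine*. For a multiset $\Gamma$, we write
$$\Gamma\vdash\beta$$
when there is an affine derivation of $\beta$ that uses each member of $\Gamma$ at most once and has no other open assumption. This relation is closed under weakening, cut, $\to$-Intro and substitution for letters.

Several assumptions can be packed into one. We have $\Delta\vdash(\Delta\to\beta)\to\beta$, and
$$\Gamma,\Delta\vdash\beta\quad\text{implies}\quad\Gamma,(\Delta\to\beta)\to\beta\vdash\beta.\tag{1}$$

The *contraction formulas* are the formulas
$$W[\alpha,\beta]=(\alpha\to\alpha\to\beta)\to\alpha\to\beta .$$
Each has the proof $\mathsf w=\lambda fx.fxx$, with one repetition. Clearly
$$\Gamma,\alpha,\alpha\vdash\beta\quad\text{implies}\quad\Gamma,W[\alpha,\beta],\alpha\vdash\beta.\tag{2}$$
When $h$ is a letter, we call it the *goal* of $W[\alpha,h]$.

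**Lemma 1.** *From a proof $\Pi$ of $\varphi$ with $k$ repetitions one can compute, in polynomial time, an affine derivation*
$$W[\alpha_1,h_1],\dots,W[\alpha_k,h_k]\vdash\varphi$$
*in which the $h_j$ are letters. Putting $\mathsf w$ for its open assumptions gives a proof $\beta\eta$-equal to $\Pi$.*

*Proof.* Let $\lambda x.M$ be a subterm with $x:\alpha$ and $M:\beta$, in which $x$ occurs at least twice. Rename one occurrence of $x$ to $x'$, obtaining $M'$. Replace the subterm by $u(\lambda x'x.M')$, where $u:W[\alpha,\beta]$ is a new open assumption. This removes one repetition, and $\mathsf w(\lambda x'x.M')$ reduces to $\lambda x.M$. Do this $k$ times.

If $\beta=\beta_1\to\dots\to\beta_m\to h$, replace $u$ by the affine term
$$\lambda fxy_1\dots y_m.\;u'(\lambda ab.faby_1\dots y_m)\,x,$$
where $u':W[\alpha,h]$. With $\mathsf w$ for $u'$, this term is $\beta\eta$-equal to $\mathsf w$. Q.E.D.

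For lower bounds we use monoid models, in the style of [19, 14]. A *model* is a commutative monoid $(U,+,0)$ with a set $\mathcal V(p)\subseteq U$ for each letter $p$, such that $\mathcal V(p)+U\subseteq\mathcal V(p)$. Satisfaction is defined by:

- $a\models p$ iff $a\in\mathcal V(p)$;
- $a\models\alpha\to\beta$ iff $a+b\models\beta$ for every $b\models\alpha$.

If $a\models\alpha$, then $a+b\models\alpha$ for every $b$. An induction on affine derivations then gives the following.

**Fact 1.** *If $\gamma_1,\dots,\gamma_m\vdash\beta$ and $a_i\models\gamma_i$ for all $i$, then $a_1+\dots+a_m\models\beta$.*

The simplest models, essentially those of Łukasiewicz, have $U=\mathbb N$. Give each letter a *cost* $c(p)\in\mathbb N$, and let $\mathcal V(p)=\{a:a\ge c(p)\}$. Then $a\models\alpha$ iff $a\ge c(\alpha)$, where
$$c(\alpha\to\beta)=\max(0,c(\beta)-c(\alpha)).$$
A direct calculation gives $c(W[\alpha,h])=\min(c(\alpha),c(\alpha\to h))\le\lfloor c(h)/2\rfloor$. Hence the derivation of Lemma 1 satisfies, for every assignment of costs,
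$$c(\varphi)\le\sum_{j=1}^k\lfloor c(h_j)/2\rfloor.\tag{3}$$

## 3 Needing only two repetitions

We begin with an example. Suppose that $p^N\vdash\varepsilon$ and that only one copy of $p$ is available. Consider formulas satisfying
$$\alpha_m=p^m\to\alpha_{m+1}\to\varepsilon$$
for $m\le N$. To use $\alpha_m$ in a derivation of $\varepsilon$, we spend $m$ copies of $p$ and must prove $\alpha_{m+1}$. In doing so we may assume $m+1$ copies of $p$, together with $\alpha_{m+2}$. If we hold two copies of $\alpha_m$, the available assumptions evolve as follows:
$$p^m,\alpha_m,\alpha_m\quad\leadsto\quad p^{m+1},\alpha_m,\alpha_{m+2}\quad\leadsto\quad p^{m+2},\alpha_{m+2},\alpha_{m+2}.$$
This continues until there are $N$ copies of $p$.

Starting at $m=0$ gives $\alpha_0,\alpha_0\vdash\varepsilon$. Starting at $m=1$ gives $p,\alpha_1,\alpha_1\vdash\varepsilon$. But $\alpha_0$ is $\alpha_1\to\varepsilon$. So one repetition derives $\alpha_0$ from $p$, and one more derives $\varepsilon$ from $\alpha_0$. These are the two contractions of Curry's paradox.

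We need this construction in a more general form.

**Lemma 2.** *Let $d\ge1$. Suppose that $\theta_m^{\,d}\vdash\theta_{m+1}$ for $0\le m<n$, and that $\theta_0,\dots,\theta_n\vdash\varepsilon$. Then there is a formula $\alpha$ such that*
$$(\alpha\to\varepsilon)^{d+1}\vdash\varepsilon\qquad\text{and}\qquad\theta_0,\alpha^{d+1}\vdash\varepsilon .$$
*For fixed $d$, these derivations are computable from the given ones in polynomial time.*

*Proof.* Put $\theta_{n+1}=\theta_n$. For $0\le m\le n+2$, let $\Theta_m$ be the list $\theta_0,\dots,\theta_{m-1}$. Define
$$\alpha_{n+2}=\varepsilon,\qquad\alpha_m=\Theta_m\to\alpha_{m+1}\to\varepsilon\quad(0\le m\le n+1).$$
We prove by downward induction on $m$ that
$$\Theta_m,\alpha_m^{\,d+1}\vdash\varepsilon.\tag{4}$$
For $m=n+1$ and $m=n+2$, this follows from $\theta_0,\dots,\theta_n\vdash\varepsilon$ by weakening.

Let $m\le n$. Then $\alpha_m=\Theta_m\to(\Theta_{m+1}\to\alpha_{m+2}\to\varepsilon)\to\varepsilon$. Therefore, for every $\Gamma$,
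$$\Gamma,\Theta_m,\theta_m,\alpha_{m+2}\vdash\varepsilon\quad\text{implies}\quad\Gamma,\Theta_m,\alpha_m\vdash\varepsilon.\tag{5}$$
Indeed, discharge $\Theta_m,\theta_m,\alpha_{m+2}$ to obtain $\alpha_{m+1}$, and apply $\alpha_m$ to new assumptions $\Theta_m$ and to this derivation.

The inductive hypothesis for $m+2$ is $\Theta_m,\theta_m,\theta_{m+1},\alpha_{m+2}^{\,d+1}\vdash\varepsilon$. A cut with $\theta_m^{\,d}\vdash\theta_{m+1}$ gives
$$\Theta_m,\theta_m^{\,d+1},\alpha_{m+2}^{\,d+1}\vdash\varepsilon .$$
Applying (5) $d+1$ times proves (4).

Take $\alpha=\alpha_1$. Since $\Theta_0$ is empty, $\alpha_0=\alpha\to\varepsilon$, and the two claims are the cases $m=0$ and $m=1$ of (4). The formula $\alpha_m$ is built from a single copy of $\alpha_{m+1}$, and the derivation for $m$ from a single copy of the derivation for $m+2$. So all sizes are polynomial. Q.E.D.

**Proposition 1.** *Let $\Sigma$ be an affine derivation $\gamma_{i_1},\dots,\gamma_{i_N}\vdash\varphi$, with all $i_j\in\{1,\dots,k\}$. One can compute, in polynomial time, a derivation of $\varphi$ from $\gamma_1,\dots,\gamma_k$ that has at most two repetitions and uses each of these open assumptions at most once. It is $\beta\eta$-equal to $\Sigma$ with the copies of each $\gamma_i$ identified.*

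*Proof.* Assume $N\ge1$. Take distinct letters $p_1,\dots,p_k,q$ and put
$$\varepsilon=(p_{i_1}\to\dots\to p_{i_N}\to q)\to q,\qquad\theta=(p_1\to\dots\to p_k\to\varepsilon)\to\varepsilon .$$
We have $p_1^N,\dots,p_k^N\vdash\varepsilon$, so $N$ applications of (1) give $\theta^N\vdash\varepsilon$.

Apply Lemma 2 with $d=1$ and $\theta_0=\dots=\theta_{N-1}=\theta$. It gives affine terms $M[y,y']$ and $L[t,x,x']$ of type $\varepsilon$, where $y,y':\alpha\to\varepsilon$, $t:\theta$ and $x,x':\alpha$. With $u_i:p_i$, the term
$$(\lambda y.M[y,y])\,\bigl(\lambda x.L[\lambda g.gu_1\dots u_k,\;x,\;x]\bigr)$$
derives $\varepsilon$. It has at most two repetitions and uses each $u_i$ at most once.

The only long normal derivation of $\varepsilon$ from $u_1,\dots,u_k$ is $\lambda f.fu_{i_1}\dots u_{i_N}$. So our term is $\beta\eta$-equal to this one. Substitute $\gamma_i$ for $p_i$ and $\varphi$ for $q$. Then apply the term to the affine proof of $\gamma_{i_1}\to\dots\to\gamma_{i_N}\to\varphi$ obtained from $\Sigma$. Q.E.D.

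The formulas of [6] are $\varphi_n=\xi_n\to C$, where $C,D_1,D_2,\dots$ are letters and
$$\xi_0=C,\qquad\xi_{i}=(((D_{i}\to\xi_{i-1})\to D_{i})\to D_{i})\to\xi_{i-1}.$$

**Corollary 1.** *$r(\varphi_n)=2$ for every $n\ge2$.*

*Proof.* The term $u(\lambda f.f(\lambda x.u'(\lambda f'.x)))$ shows that $\xi_i,\xi_i\vdash\xi_{i-1}$. Hence $\xi_n^{\,2^n}\vdash C$, and Proposition 1 gives $r(\varphi_n)\le2$.

Let $c(C)=4$ and $c(D_1)=2$, and let all other letters cost $1$. Then $c(\xi_1)=2$ and $c(\xi_n)\le c(\xi_2)=1$, so $c(\varphi_n)\ge3$. Each summand in (3) is at most $2$, so one repetition is not enough. Q.E.D.

## 4 The exact bound for repetitions in $\mathbf M_\to$

Proposition 1 makes further copies of a contraction formula free. It remains to reduce the number of different contraction formulas. We show that all those with a common goal follow from a single one. Theorem 1 then gives the upper bound, and Theorem 2 shows that it is attained.

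The proof uses a chain of formulas in which two copies of each member yield the next. The formulas $\xi_i$ form such a chain, but their length doubles at each step. The chain below has linear length.

**Lemma 3.** *Let $p_1,\dots,p_n,q$ be distinct letters. There is a formula $\beta$ such that*
$$W[\beta,q]^6\vdash W[p_i,q]\qquad(1\le i\le n).$$
*The derivations are computable in time polynomial in $n$. Putting $\mathsf w$ for their open assumptions gives proofs $\beta\eta$-equal to $\mathsf w$.*

*Proof.* Let $\delta_i=W[p_i,q]\to q$. Then:

(a) $\delta_i,\delta_i\vdash q$, by the term $u(\lambda fx.u'(\lambda f'x'.f'xx'))$.

(b) $\delta_i\to q\vdash W[p_i,q]$, by the term $\lambda fx.u(\lambda g.gfx)$.

Let $\nu_i(\gamma)=(\gamma\to\delta_i)\to\delta_i$ be double negation relative to $\delta_i$. It has the usual properties:

(c) $\gamma\vdash\nu_i(\gamma)$ and $\delta_i\vdash\nu_i(\gamma)$.

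(d) If $\gamma,\gamma\vdash\gamma'$ by a term $M[x,x']$, then $\nu_i(\gamma),\nu_i(\gamma)\vdash\nu_i(\gamma')$, by the term $\lambda g.u(\lambda x.u'(\lambda x'.gM[x,x']))$.

(e) $\nu_i(q)\vdash\delta_i$, because $\vdash q\to\delta_i$.

Define
$$\theta_m=\nu_n(\nu_{n-1}(\cdots\nu_{m+1}(q)\cdots))\quad(0\le m<n),\qquad\theta_n=q.$$
By (e) and (a), two copies of $\nu_{m+1}(q)$ yield $q$. Applying (d) for $i=m+2,\dots,n$ gives $\theta_m,\theta_m\vdash\theta_{m+1}$. By (c), $\delta_i\vdash\theta_0$ for every $i$.

Lemma 2, with $d=2$ and $\varepsilon=q$, now gives a formula $\alpha$ such that, for $\beta=\alpha\to q$,
$$\beta^3\vdash q\qquad\text{and}\qquad\theta_0,\alpha^3\vdash q.$$
Write $\omega=W[\beta,q]$. Two applications of (2) to the first derivation give $\omega^2,\beta\vdash q$. Since $\beta=\alpha\to q$, it follows that
$$\Gamma,\alpha\vdash q\quad\text{implies}\quad\Gamma,\omega^2\vdash q.$$
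Three applications of this to the second derivation give $\theta_0,\omega^6\vdash q$. Hence $\omega^6\vdash\delta_i\to q$, and (b) yields $\omega^6\vdash W[p_i,q]$.

The formulas $\theta_m$ have length $O(n)$, so the construction is polynomial. The last assertion holds because $\mathsf w$ is the only long normal proof of $W[p_i,q]$. Q.E.D.

**Theorem 1.** *Let $\Pi$ be a proof in $\mathbf M_\to$ of a formula $\varphi$ with $v$ letters. One can compute from $\Pi$, in polynomial time, a $\beta\eta$-equal proof of $\varphi$ with at most $v+2$ repetitions.*

*Proof.* Replace every letter of $\Pi$ that does not occur in $\varphi$ by one that does. By the sub-formula property, this does not change the normal form. Lemma 1 gives an affine derivation of $\varphi$ from formulas $W[\alpha_j,h_j]$, whose goals are letters of $\varphi$.

For each goal $h$, apply Lemma 3, substituting $h$ for $q$ and the formulas $\alpha_j$ with $h_j=h$ for the letters $p_i$. We obtain one contraction formula $\omega_h$, six copies of which yield any of these $W[\alpha_j,h]$. So $\varphi$ has an affine derivation from copies of at most $v$ formulas $\omega_h$.

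Proposition 1 turns it into a derivation that has at most two repetitions and uses each $\omega_h$ at most once. Prove each $\omega_h$ by $\mathsf w$. This adds at most $v$ repetitions.

Each step takes polynomial time. The equalities stated in Lemmas 1 and 3 and in Proposition 1 show that the result is $\beta\eta$-equal to $\Pi$. Q.E.D.

In particular, every closed simply typed $\lambda$-term over one base type is $\beta\eta$-equal to a term with at most three repetitions.

**Definition 1.** For $v\ge2$, take letters $z,p_1,\dots,p_{v-1}$ and put
$$\psi_v=\bigl(W[p_1,z]^3\to W[z,p_1]\to\dots\to W[z,p_{v-1}]\to z\bigr)\to z .$$

**Theorem 2.** *For every $v\ge2$, $\psi_v$ is a tautology in $v$ letters and $r(\psi_v)=v+2$.*

*Proof.* The formula $\psi_v$ follows affinely from the $v+2$ contraction formulas displayed in it, so $r(\psi_v)\le v+2$. Conversely, take any proof of $\psi_v$, and let $h_1,\dots,h_k$ be the goals given by Lemma 1.

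Let $z$ cost $3$ and all other letters cost $1$. Then $c(W[p_1,z])=1$, so $c(\psi_v)=3$. In (3), a summand is $1$ if $h_j=z$ and is $0$ otherwise. So at least three of the goals are $z$.

Now fix $i$. Let $p_i$ cost $2$ and all other letters cost $1$. Then $c(W[z,p_i])=1$, so $c(\psi_v)=1$. By (3), at least one goal is $p_i$.

Hence $k\ge3+(v-1)$. Q.E.D.

## 5 Contractions in Sequent Calculus

In [6], classical logic is obtained by adding Peirce's rule. That rule hides a contraction. From $f:\alpha\to\alpha\to\beta$ and $g:(\alpha\to\beta)\to\beta$, the affine term $\lambda x.g(fx)$ derives $\alpha\to\beta$, and Peirce's rule discharges $g$. So it proves $W[\alpha,\beta]$ without any repetition. We therefore use Sequent Calculus, where all contractions are visible.

We take Gentzen's LK [5] for first-order logic, with $\bot,\to,\wedge,\vee,\forall,\exists$ and with $\neg\alpha=\alpha\to\bot$. Sequents are pairs of multisets, and the axioms are $\alpha\Rightarrow\alpha$ and $\bot\Rightarrow{}$. As in [5], cut and $\to$-left split their contexts, while $\wedge$-right and $\vee$-left share them. Proofs are trees, and we count both left and right contractions.

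The usual translation turns an $\mathbf M_\to$ derivation with $k$ repetitions into a sequent proof with $k$ contractions, in polynomial time. Its letters may then be replaced by arbitrary formulas.

**Theorem 3.**

1. *Every LK-proof of a formula $\varphi$ can be transformed, in polynomial time, into an LK-proof of $\varphi$ with at most three contractions. Propositional proofs remain propositional.*
2. *Every LK-proof of $\psi_2$ has at least three contractions.*

*Proof.* 1. First remove the right contractions. From $\Gamma\Rightarrow\Delta,\alpha,\alpha$, derive $\neg\alpha,\neg\alpha,\Gamma\Rightarrow\Delta$. Contract on the left, and cut with the sequent $\Rightarrow\alpha,\neg\alpha$, which needs no contraction.

Suppose that the proof now has $n\ge1$ contractions, on the formulas $\alpha_1,\dots,\alpha_n$. Apply Lemma 3, substituting $\alpha_i$ for $p_i$ and $\bot$ for $q$. Let $\rho$ be the universal closure of the resulting formula $W[\beta,\bot]$. The sequent $\Rightarrow\rho$ has a proof with one contraction. By Lemma 3 and $\forall$-left, each sequent
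$$\rho^6\Rightarrow W[\alpha_i,\bot]\tag{6}$$
has a proof without contractions.

Consider the premise $\alpha_i,\alpha_i,\Gamma\Rightarrow\Delta$ of the $i$-th contraction. Weakening and $\to$-right give $\Gamma\Rightarrow\Delta,\alpha_i\to\alpha_i\to\bot$. An application of $\to$-left, with second premise $\alpha_i\to\bot,\alpha_i\Rightarrow{}$, gives $W[\alpha_i,\bot],\alpha_i,\Gamma\Rightarrow\Delta$. A cut with (6) gives
$$\rho^6,\alpha_i,\Gamma\Rightarrow\Delta .$$
Replace every contraction in this way, and carry the copies of $\rho$ down to the end-sequent. Where a rule shares its context, equalize their number in the two premises by weakening. Since $\rho$ is closed, no eigenvariable condition is violated. We obtain a proof of $\rho^N\Rightarrow\varphi$ without contractions, for some $N\le6n$.

Apply Proposition 1 to $p^N\vdash(p^N\to q)\to q$, and substitute $\rho$ for $p$ and $\varphi$ for $q$. This gives a proof of
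$$\rho\Rightarrow(\rho^N\to\varphi)\to\varphi$$
with at most two contractions. Combine it with the proofs of $\Rightarrow\rho$ and $\Rightarrow\rho^N\to\varphi$, using $\to$-left and cut. The result has at most three contractions, and every step is polynomial.

2. Let $z$ and $\bot$ cost $3$, and let all other atomic formulas cost $1$. Treat $\to$ as before, take the maximum for $\wedge$ and the minimum for $\vee$, and ignore quantifiers. All costs lie in $\{0,1,2,3\}$. Define the *gap* of $\Gamma\Rightarrow\Delta$ by
$$g=3-\sum_{\gamma\in\Gamma}c(\gamma)-\sum_{\delta\in\Delta}(3-c(\delta)).$$
Axioms have gap $0$. If $g_1,g_2$ are the gaps of the premises of a rule, then the gap $g$ of its conclusion satisfies:

- $g\le\max(0,g_1)$ for weakening and the logical rules with one premise;
- $g=\max(g_1,g_2)$ for $\wedge$-right and $\vee$-left;
- $g\le g_1+g_2$ for cut and $\to$-left.

For a contraction, let $t$ be the amount subtracted for one copy of the contracted formula. If $t\le1$, then $g\le g_1+1$. If $t\ge2$, then $g\le1$, because one copy remains in the conclusion.

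By induction, the gap of a sequent is at most the number of contractions in any proof of it. The gap of $\Rightarrow\psi_2$ is $c(\psi_2)=3$. Q.E.D.

Tree-like propositional LK is polynomially equivalent to Frege systems [2, 10]. By Theorem 3, so is its restriction to three contractions. Akbar Tabatabai and Jalali [1] prove exponential lower bounds for LK without contraction. Extending such bounds to proofs with three contractions would therefore give lower bounds for Frege systems.

If proofs are digraphs instead of trees, one contraction inference is enough. The sequent $\Rightarrow\rho$ can then be proved once and cut $N$ times.

Neither Theorem 1 nor Theorem 3 extends to full intuitionistic logic.

**Proposition 2.** *For every $n$ there is an intuitionistic tautology in two letters, with connectives among $\bot,\to,\wedge,\vee$, all of whose propositional LJ-proofs have at least $n$ contractions.*

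*Proof.* Let $H$ be the free Heyting algebra on one letter $p$, with top element $e$. It has infinitely many elements $a\ne e$ that are joins of two strictly smaller elements [13]. For each such $a$, choose a disjunction $\sigma_a$ of formulas in $p$ that denote these two elements. For $n$ different such elements $a$, let $\varphi$ be the conjunction of the tautologies $W[z\to\sigma_a,\sigma_a]$.

Fix one of these elements $a$. Form a lattice $H_a$ by adding to $H$ a new top $1$ and a double $a'$ of $a$, as in Day's construction [4]. Thus $a'$ lies above the elements $\le a$ and below the elements $>a$. Let $x\mapsto\bar x$ send $a'$ to $a$ and $1$ to $e$, and fix all other elements.

Define a product on $H_a$ with unit $1$ by $xy=\bar x\wedge\bar y$, computed in $H$, for $x,y\ne1$. It is commutative, associative and monotone. It has the following residual. If $x\le y$, then $x\to y=1$. If $x=1$, then $x\to y=y$. Otherwise $x\to y$ is the element $\bar x\to\bar y$ of $H$, replaced by $a'$ when that element is $a$.

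So $H_a$ is a bounded integral commutative residuated lattice, and $x\mapsto\bar x$ preserves all the connectives. Interpreting antecedents as products, every rule of LJ except contraction is sound in $H_a$. Contraction is sound on a formula whose value is idempotent, and $a'$ is the only element that is not idempotent.

Give $p$ its value in $H$, and give every other letter the value $e$. In $H_a$, the formula $\sigma_a$ has value $a$, and $z\to\sigma_a$ has value $a'$. Since $a'\to a=e$ and $a'\to e=1$, the formula $W[z\to\sigma_a,\sigma_a]$ has value $e\ne1$.

Hence every proof of $\varphi$ contracts a formula whose value in $H_a$ is $a'$. Its value in $H$ is then $a$. The valuation in $H$ does not depend on $a$, so these $n$ formulas are different. Q.E.D.

## 6 Proof-procedures with a bounded number of repetitions

For cut-free proof search, a bound on repetitions is a way to make the search space small [6]. We show that a bound has the opposite effect when lemmas are allowed.

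For a finite set $T$ of formulas, write $\Gamma\vdash_T\gamma$ if $\Gamma,\Delta\vdash\gamma$ for some multiset $\Delta$ of members of $T$. With $\Gamma$ empty, this is deducibility from $T$ in BCK-logic. We use the following result.

**Fact 2** (Tanaka [18]). *Given $T$ and $\gamma$, deciding whether $\vdash_T\gamma$ is TOWER-complete under elementary reductions.*

Here TOWER is the class of problems decidable in time bounded by a tower of exponentials of elementary height [16]. A TOWER-hard problem has no elementary algorithm.

Let $r^*(\varphi)$ be the least size of a set $T$ of formulas $W[\alpha,h]$ such that $\vdash_T\varphi$. Lemma 1 and Proposition 1 give
$$r^*(\varphi)\le r(\varphi)\le r^*(\varphi)+2.\tag{7}$$

Counter-models will be built as follows. Let $S$ be a set of formulas closed under sub-formulas. A *canonical model* for $S$ and $T$ has the finite multisets over $S$ as its monoid, and $\mathcal V(p)=\{\Gamma:\Gamma\vdash_Tp\}$ for the letters $p\in S$. The other letters may be interpreted freely.

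**Lemma 4.** *In a canonical model, $\Gamma\models\gamma$ iff $\Gamma\vdash_T\gamma$, for every $\gamma\in S$.*

*Proof.* We use induction on $\gamma$. Letters are covered by the definition. Suppose that $\Gamma\vdash_T\alpha\to\beta$ and $\Delta\models\alpha$. Then $\Delta\vdash_T\alpha$, so $\Gamma,\Delta\vdash_T\beta$, and hence $\Gamma+\Delta\models\beta$. Conversely, suppose that $\Gamma\models\alpha\to\beta$. Since $\{\alpha\}\models\alpha$, we get $\Gamma,\alpha\vdash_T\beta$, and hence $\Gamma\vdash_T\alpha\to\beta$. Q.E.D.

Call a letter $h$ *absorbing* in a model if $a+b+b\models h$ always implies $a+b\models h$. In that case $0\models W[\alpha,h]$ for every $\alpha$.

**Theorem 4.** *For tautologies $\varphi$ of $\mathbf M_\to$:*

1. *$r^*(\varphi)$ is computable within the time bounds of TOWER. By (7), it determines $r(\varphi)$ to within $2$.*
2. *Deciding whether $r(\varphi)\le1$ is in NP.*
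3. *For each fixed $k\ge2$, it is TOWER-hard to distinguish $r(\varphi)\le2$ from $r(\varphi)>k$.*

*Proof.* 1. Let $S$ be the set of sub-formulas of $\varphi$. For a set $G$ of letters of $\varphi$, put
$$T_G=\{W[\gamma,h]:\gamma\in S,\ h\in G\}.$$
We claim that $r^*(\varphi)$ is the least size of a set $G$ with $\vdash_{T_G}\varphi$. By Fact 2, this proves the assertion.

If $\vdash_{T_G}\varphi$, then Lemma 3 gives $r^*(\varphi)\le|G|$.

Conversely, let $\vdash_T\varphi$, where $T$ consists of formulas $W[\alpha,h]$. Let $G$ be the set of their goals that occur in $\varphi$. Take the canonical model for $S$ and $T_G$ in which all letters outside $S$ hold everywhere. Those letters are absorbing. Each $h\in G$ is absorbing too, since by (2), $\Gamma,\Delta,\Delta\vdash_{T_G}h$ implies $\Gamma,\Delta\vdash_{T_G}h$. So $0$ satisfies every member of $T$. By Fact 1, $0\models\varphi$, and Lemma 4 gives $\vdash_{T_G}\varphi$.

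2. Affine derivations remain affine under $\beta$-reduction and $\eta$-expansion. In a long normal affine derivation, different variables correspond to different sub-formula occurrences in the conclusion and open assumptions. Such a derivation therefore has polynomial size in these formulas. This gives a certificate for $r(\varphi)=0$.

If $r(\varphi)=1$, take a long normal affine derivation of $\varphi$ from $u:W[\alpha,h]$. The variable $u$ occurs once, in a subterm $uMN$ of type $h$. Outside this subterm only sub-formulas of $\varphi$ occur. Let $\Gamma$ and $\Delta$ list the types of the free variables of $M$ and $N$. Then $\Gamma,\Delta,\Delta\vdash h$.

The certificate consists of the derivation with a hole in place of $uMN$, the two lists of variables reserved for the hole, and a long normal affine derivation $\Gamma,\Delta,\Delta\vdash h$. It has polynomial size.

Conversely, given such a certificate, put $\theta=(\Delta\to h)\to h$. Then $\Delta\vdash\theta$, and (1) gives $\Gamma,\theta,\theta\vdash h$. So the hole can be filled with at most one repetition.

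3. Given $T$ and $\gamma$, take $k+1$ copies $(T_i,\gamma_i)$ of them in disjoint sets of letters, and a new letter $z$. Put
$$\sigma=T_0\to\dots\to T_k\to(\gamma_0\to\dots\to\gamma_k\to z)\to z .$$
If $\vdash_T\gamma$, then $r(\sigma)\le2$ by Proposition 1.

Suppose that $\nvdash_T\gamma$, and fix $i$. Take the canonical model for the sub-formulas of $T_i\cup\{\gamma_i\}$ and the set $T_i$. Let $z$ hold exactly at the non-empty multisets, and let all remaining letters hold everywhere.

Then $0$ satisfies all members of every $T_j$. For $j=i$ this follows from Lemma 4, and for $j\ne i$ their heads hold everywhere. Also $0\not\models\gamma_i$, so every multiset that satisfies $\gamma_i$ is non-empty. Hence $0\models\gamma_0\to\dots\to\gamma_k\to z$. Since $0\not\models z$, we have $0\not\models\sigma$.

Every letter outside the $i$-th copy is absorbing in this model. By Fact 1, any affine derivation of $\sigma$ from formulas $W[\alpha,h]$ must use a goal from the $i$-th copy. This holds for each $i$. By Lemma 1, every proof of $\sigma$ has more than $k$ repetitions.

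The reduction tests, in polynomial space, whether $\sigma$ is a tautology. It outputs $\sigma$ if it is, and $\psi_k$ if it is not. By Theorem 2 and Fact 2, this proves the assertion. Q.E.D.

**Corollary 2.** *Fix $k\ge2$. Among the $\mathbf M_\to$ tautologies with $r(\varphi)\le k$, the size of the smallest proof with at most $k$ repetitions has no elementary bound in the length of $\varphi$.*

*Proof.* Otherwise exhaustive search would decide $r(\varphi)\le k$ in elementary time. Q.E.D.

## 7 Conclusion

The large numbers of repetitions found in normal proofs disappear when lemmas are allowed. In $\mathbf M_\to$ the exact worst case is $v+2$ for $v\ge2$ letters, and in classical first-order logic it is three contractions. Reaching these bounds costs only a polynomial in proof size. Consequently, no argument that only counts repetitions can give a super-linear lower bound on the size of unrestricted proofs in these systems.

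For the design of theorem provers, the choice of bound matters. Allowing $v+2$ repetitions loses no implicational tautology and increases proof size at most polynomially. Allowing a fixed number $k\ge2$ turns a PSPACE problem into a non-elementary one.

We have computed $r(\varphi)$ only to within an additive error of $2$. Whether its exact value is computable remains open.
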